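# Stable Sparse Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal transport and its dual regularized variant have sparse optimal plans, but these plans jump when the cost changes. Entropic plans are stable, but they are dense. We determine how sparse an $\varepsilon$-optimal plan can be if it must depend continuously on the cost. For every convex symmetric class of $m\times n$ cost matrices, the answer is $m+n$ plus the metric entropy of the class, up to logarithmic factors in the count and in the accuracy. The lower bound holds for every method. The upper bound is attained by an explicit separable convex regularizer that satisfies, up to constants, the classical bounds of entropic transport on bias, stability and iteration count. For two clouds of $n$ points in the unit ball of $\mathbb R^d$, the answer is $n\min\{d,\varepsilon^{-2},n\}$ up to logarithmic factors.

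## 1 Introduction

Transport plans are used in machine learning to match data sets, transfer colors and route inputs between the parts of a model. These applications ask two things of a plan. It should be sparse, so that it can be stored and interpreted. It should also be stable, so that a small change in the data changes it little and one can differentiate through it. This paper determines how far the two requests can be met together.

### 1.1 Background

The transport linear program always has an optimal plan with at most $m+n-1$ nonzero entries, but this plan is discontinuous in the cost. Entropic regularization (Cuturi 2013) makes the plan Lipschitz and fills all $mn$ entries.

Quadratic regularization (Blondel, Seguy, and Rolet 2018) gives continuous plans that are sparse in experiments. For measures with densities, the rate at which the support shrinks with the regularization parameter is now understood (González-Sanz and Nutz 2024; González-Sanz, Gvalani, and Koch 2026). At a fixed parameter, however, that support still contains a positive fraction of all pairs. Liu, Puigcerver, and Blondel (2023) impose a nonconvex cardinality constraint directly. Li et al. (2023) sample the Gibbs kernel of a given instance before scaling it. Kumabe and Yoshida (2023) give randomized matching algorithms that are stable in expectation.

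Our starting point is the Dual Regularized Optimal Transport (DROT) of Sonthalia and Gilbert (2020). They regularize the prices instead of the plan, and they stress that, unlike earlier regularized formulations, DROT comes with a sparsity guarantee. It also inherits the discontinuity of the linear program. This raises the question of whether a sparsity guarantee must be paid for with instability.

**Our Contribution.** We answer this question for whole classes of costs.

1. For every convex symmetric class, we show that the number of nonzero entries needed by a continuous, approximately optimal plan is governed by the metric entropy of the class (Theorem 3). Creating or destroying mass does not avoid the entropy lower bound.
2. We attain this number, up to logarithmic factors, with a convex regularizer that is as stable as entropy (Theorem 1). It can be combined with exact marginals or with DROT. With a larger budget of entries, it also reproduces the entropic solution (Theorem 2).
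3. We show that unrestricted costs require almost all $mn$ entries, while point clouds require about $n\min\{d,\varepsilon^{-2},n\}$ (Corollaries 2 and 3).
4. We solve the new problem by a scaling algorithm whose iterates are all sparse (Theorem 4).

Several ingredients come from elsewhere. The regularizer is a continuous form of coordinated threshold sampling (Brewer, Early, and Joyce 1972; Duffield, Lund, and Thorup 2005). Paulus et al. (2020) combine random perturbations with convex regularizers for gradient estimation. Our lower bound uses the fixed point argument of Hartman and Stampacchia (1966) and a covering bound of Alon et al. (1997). Cohen et al. (2022) prove an analogous link between entropy and stability in nonlinear approximation.

## 2 Preliminaries

### 2.1 Definitions

Throughout, $m,n\ge2$, $N=mn$ and $B=\log(2N^3)$. The letter $A$ denotes a positive absolute constant whose value may change from line to line.

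For probability vectors $a\in\mathbb R^m$ and $b\in\mathbb R^n$, let $\Pi(a,b)$ be the set of nonnegative matrices with these marginals. Norms and exponentials of matrices are entrywise. We write $|P|$ for the sum of the entries of $P$, $\|P\|_0$ for the number of nonzero entries, and $(f\oplus g)_{ij}=f_i+g_j$.

A *cost class* is a nonempty compact set $\mathcal C\subset[-1,1]^{m\times n}$. It is *symmetric* if $\mathcal C=-\mathcal C$. Its *metric entropy* $H(\mathcal C,\tau)$ is the logarithm of the least number of closed $\|\cdot\|_\infty$ balls of radius $\tau$ that cover it. The class defines a seminorm
$$\|Z\|_{\mathcal C}=\max_{C\in\mathcal C}|\langle C,Z\rangle|\le\|Z\|_1 .$$

### 2.2 Background Problem Formulations

**Problem 1.** Given $a,b,C$, compute $\mathrm{OT}(a,b,C)=\min_{P\in\Pi(a,b)}\langle C,P\rangle$.

**Definition 1.** An *$\varepsilon$-solver* for $\mathcal C$ assigns to all $a,b$ and $C\in\mathcal C$ a plan $P\in\Pi(a,b)$ with $\langle C,P\rangle\le \mathrm{OT}(a,b,C)+\varepsilon$, and is continuous in $C$ for each fixed $a,b$. We write $\mathrm{Sp}(\mathcal C,\varepsilon)$ for the least $k$ such that some $\varepsilon$-solver always has $\|P\|_0\le k$.

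The definition puts no restriction on how the plan is computed.

**Entropic Optimal Transport.** The entropic plan $Q^*$ minimizes $\langle C,Q\rangle+\eta\sum Q_{ij}\log Q_{ij}$ over $\Pi(a,b)$. For positive marginals it has the form $\exp((f^*\oplus g^*-C)/\eta)$. Its cost is within $\eta\log N$ of optimal, and it is $(1/\eta)$-Lipschitz in $C$. Lipschitz constants in this paper are always from $\|\cdot\|_\infty$ to $\|\cdot\|_1$.

**Dual Regularized Optimal Transport.** DROT maximizes $\langle f,a\rangle+\langle g,b\rangle-(\phi(f)+\varphi(g))/\gamma$ subject to $f\oplus g\le C$. Its dual penalizes the marginals $(r,c)$ of the plan by
$$\Psi(r,c)=\gamma^{-1}\phi^*(\gamma(a-r))+\gamma^{-1}\varphi^*(\gamma(b-c)).$$
We treat all such penalties together.

**Problem 2.** Given a closed convex function $\Psi$ with values in $(-\infty,\infty]$, minimize $\langle C,P\rangle+\Psi(P\mathbf 1,P^T\mathbf 1)$ over $P\ge0$ with $|P|\le1$.

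We assume that some feasible plan has finite objective. Problem 1 is the case in which $\Psi$ is $0$ at $(a,b)$ and infinite elsewhere. For mass-destroying regularizers, such as the exponential one, $|P|\le1$ holds automatically. A formulation that creates mass is covered after rescaling by a bound on its total mass.

### 2.3 Thresholded entropic optimal transport

A strictly convex regularizer that is invariant under relabeling rows and columns returns the uniform plan when $C=0$ and the marginals are uniform. A sparsity guarantee therefore requires us to break this symmetry.

Fix a budget $s\in[1,N]$. Once and for all, draw independent *levels* $\ell_{ij}\in\{1,2,\dots\}$ with $\Pr[\ell_{ij}=l]=2^{-l}$. Define $\Omega(P)=\sum_{ij}\omega_{ij}(P_{ij})$, where $\omega_{ij}$ is continuous, $\omega_{ij}(0)=0$, and
$$\omega_{ij}'(p)=\begin{cases}\log(p+1/s)-\ell_{ij}\log2,&0\le p<1/s,\\ \log p,&p>1/s.\end{cases}$$
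This derivative is strictly increasing, so $\Omega$ is strictly convex.

**Problem 3.** Given $\eta\in(0,1]$, minimize
$$\langle C,P\rangle+\Psi(P\mathbf 1,P^T\mathbf 1)+\eta\,\Omega(P)\qquad\text{over }P\ge0,\ |P|\le1 .$$

In shipping terms, each route offers one small lot of size $1/s$ at a random discount, and charges the usual entropic price once that lot is full.

The solution is unique, and we denote it by $P(C)$. To describe it, put
$$h_l(x)=\min\{1,(2^lx-1)_+\}+(x-1)_+,\qquad \mathsf S(T)_{ij}=\frac1s\,h_{\ell_{ij}}\big(se^{T_{ij}}\big).$$
Inverting $\omega'_{ij}$ shows that $\mathsf S(T)$ maximizes $\langle T,P\rangle-\Omega(P)$ over $P\ge0$. Thus $\mathsf S$ plays the role that the exponential plays in entropic transport. It vanishes on sufficiently negative scores, and yet $\mathbb E\,\mathsf S(T)=e^T$ for every fixed $T$ (Lemma 2).

## 3 Theoretical analysis

We first study Problem 3 and show that no continuous method is much sparser. We then turn to examples and to an algorithm. The proofs are in the Appendix.

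### 3.1 Solution properties

Let $R=2+\eta B$. For $\rho\in(0,1]$, set
$$K_\rho=H(\mathcal C,\rho\eta)+(m+n)\log\Big(1+\frac{3R}{\rho\eta}\Big).$$
The first term counts the costs, and the second counts the prices.

**Theorem 1.** *Let $\mathcal C$ be any cost class, and let $\min\{K_1,N\}\le s\le N$. With probability at least $1-2/N$ over the levels, the following hold simultaneously for all $\Psi$ and all $C,C'\in\mathcal C$.*

1. *Sparsity: $\|P(C)\|_0\le As$.*
2. *Stability: $\|P(C)-P(C')\|_1\le (A/\eta)\|C-C'\|_\infty$.*
3. *Accuracy: $P(C)$ is within $\eta B$ of optimal for Problem 2.*

One draw of the levels serves the whole class. The costs and marginals may therefore be chosen after the levels are known, as happens when costs are learned. The stability and accuracy bounds do not deteriorate as the budget decreases to $K_1$.

With a larger budget, no cost in the class can tell the sparse plan from the entropic one. Write $\mathrm{KL}(Q^*|Q)=\sum Q^*_{ij}\log(Q^*_{ij}/Q_{ij})-|Q^*|+|Q|$.

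**Theorem 2.** *Let $\delta\in(0,1]$ and $\delta^{-2}K_{\delta^2}\le s\le N$. With probability at least $1-2/N$, the following holds for all positive marginals $a,b$ and all $C\in\mathcal C$. The solution of Problem 3 on $\Pi(a,b)$ can be written as $P=\mathsf S(T)$ with $T=(f\oplus g-C)/\eta$, so that*
$$\mathrm{KL}(Q^*|e^T)\le A\delta^2\qquad\text{and}\qquad\|P-Q^*\|_{\mathcal C}\le A\delta .$$

The lower bounds come from the next proposition. It says that a continuous solver must approximately output every coupling, however dense.

**Proposition 1.** *Let $\mathcal C$ be a convex symmetric cost class, and fix $a,b$. Let $F:\mathcal C\to\mathbb R^{m\times n}$ be continuous, with $\langle C,F(C)\rangle\le\mathrm{OT}(a,b,C)+\varepsilon$ for all $C$. Then for every $Q\in\Pi(a,b)$ there is $C^\circ\in\mathcal C$ with $\|F(C^\circ)-Q\|_{\mathcal C}\le\varepsilon$.*

We can now state the main result.

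**Theorem 3.** *Let $\varepsilon\in(0,1]$. Every cost class satisfies*
$$\mathrm{Sp}(\mathcal C,\varepsilon)\le A\Big[(m+n)\log\frac B\varepsilon+H\Big(\mathcal C,\frac\varepsilon B\Big)\Big],$$
*and Problem 3 attains this bound with Lipschitz constant $AB/\varepsilon$. Every convex symmetric cost class satisfies*
$$\mathrm{Sp}(\mathcal C,\varepsilon)\ge\frac1A\Big[m+n+\frac{H(\mathcal C,36\varepsilon)}{\log^3(N/\varepsilon)}\Big].$$
*The entropy term of the lower bound remains valid if the solver may ignore the marginal constraints and return any $P\ge0$ with $|P|\le2$.*

Up to logarithmic factors, then, whatever sparsity can be achieved continuously can also be achieved by convex regularization with a good Lipschitz constant.

**Corollary 1.** *Suppose that a convex symmetric class has an $\varepsilon$-solver with at most $k$ nonzero entries, where $\varepsilon\le1/36$. Then Problem 3, for suitable $\eta$, $s$ and levels, is a $36B\varepsilon$-solver for this class with at most $Ak\log^3(N/\varepsilon)$ nonzero entries and Lipschitz constant $A/\varepsilon$.*

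We do not know which of the logarithmic factors are necessary.

### 3.2 Example cost classes

**Unrestricted costs.** Here continuity and sparsity are incompatible.

**Corollary 2.** $\mathrm{Sp}([-1,1]^{m\times n},\varepsilon)\ge(1-\varepsilon/2)\,mn$.

Assuming that the cost is a metric does not help. Every matrix with entries in $[1,3]$ extends to a metric by placing distinct points on the same side at distance $2$.

**Point clouds.** Take $m=n$, and let $\mathcal C_d$ consist of the matrices $C_{ij}=-\langle x_i,y_j\rangle$ with all points in the unit ball of $\mathbb R^d$. On couplings, this cost differs from $\frac12\|x_i-y_j\|^2$ by a constant. In this case $B=\Theta(\log n)$.

**Corollary 3.** *For $\varepsilon\in(0,1]$,*
$$\frac n6\min\{d,\varepsilon^{-2},n\}\le\mathrm{Sp}(\mathcal C_d,\varepsilon)\le\min\{2n(d+1),n^2\}.$$
*Moreover, Problem 3 gives an $\varepsilon$-solver with Lipschitz constant $AB/\varepsilon$ and at most*
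$$A\,n\min\{d,\varepsilon^{-2}B^3\}\log(B/\varepsilon)$$
*nonzero entries. The lower bound already holds for uniform marginals.*

When $d\le\min\{n,\varepsilon^{-2}\}$, the answer is $\Theta(nd)$, with no logarithmic gap. For fixed $\varepsilon$, a stable plan with $n\,\mathrm{polylog}(n)$ entries exists in every dimension.

The Lipschitz constant is optimal up to a factor $AB$. To see this, take $n$ even, $\varepsilon\le1/2$, uniform marginals, and $C=-\sigma\sigma^T$ for a sign vector $\sigma$ with sum zero. At cost $2\varepsilon C$, an $\varepsilon$-optimal plan has $\langle C,P\rangle\le-1/2$. At cost $-2\varepsilon C$, it has $\langle C,P\rangle\ge1/2$. Hence every $\varepsilon$-solver has Lipschitz constant at least $1/(4\varepsilon)$.

Domain transfer uses the barycentric map $\hat y_i(P)=a_i^{-1}\sum_jP_{ij}y_j$. Since
$$\sum_ia_i\|\hat y_i(P)-\hat y_i(Q^*)\|\le\|P-Q^*\|_{\mathcal C_d},$$
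Theorem 2 shows that the sparse plan recovers the entropic map with mean error $A\delta$.

### 3.3 Efficient algorithm: alternating scaling

Consider Problem 3 on $\Pi(a,b)$. Start from $f=g=0$, and maintain $P=\mathsf S((f\oplus g-C)/\eta)$. Alternate between two updates.

- Move each $f_i$ to the nearest value at which row $i$ sums to $a_i$.
- Move each $g_j$ to the nearest value at which column $j$ sums to $b_j$.

An *iterate* is the plan after an update. A row sum is a nondecreasing piecewise linear function of $e^{f_i/\eta}$, with range $[0,\infty)$ and at most $3n$ breakpoints. Given $e^{-C/\eta}$, an update can therefore be computed exactly, by sorting, in $O(N\log N)$ arithmetic operations.

**Theorem 4.** *On the event of Theorem 1, the following hold for all $a,b$ and $C\in\mathcal C$. Every iterate has at most $As$ nonzero entries. For every $k\ge1$, one of the first $2k$ iterates satisfies*
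$$\|P\mathbf 1-a\|_1+\|P^T\mathbf 1-b\|_1\le\frac{AR}{\eta k}.$$

Each iterate solves Problem 3 for its own marginals, and so is $\eta B$-optimal for them. With $\eta=\varepsilon/B$, marginal error $\varepsilon$ is reached after $O(\varepsilon^{-2}\log N)$ updates. This matches the bound of Dvurechensky, Gasnikov, and Kroshnin (2018) for Sinkhorn's algorithm. Our proof follows their argument and that of Altschuler, Weed, and Rigollet (2017).

## 4 Appendix

### 4.1 Proofs

Let $\mathcal E_0$ be the event that $2^{\ell_{ij}}\le2N^2$ for all $i,j$. Since $\Pr[\ell_{ij}>x]\le2^{1-x}$, it fails with probability at most $1/N$. On $\mathcal E_0$, the bounds $1\le s\le N$ give
$$T_{ij}\le-B\ \Rightarrow\ \mathsf S(T)_{ij}=0,\qquad T_{ij}>0\ \Rightarrow\ \mathsf S(T)_{ij}>1. \tag{1}$$

Define the set of scores
$$\mathcal T=\{(f\oplus g-C)/\eta:\ C\in\mathcal C,\ \|f\|_\infty,\|g\|_\infty\le3R\}.$$
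It does not depend on the levels. Covering the ranges of $C$, $f$ and $g$ at radius $\rho\eta$ shows that $\mathcal T$ is covered by at most $e^{K_\rho}$ balls of radius $3\rho$. Also, $3R/\eta\ge3B>14$. Hence $K_\rho\ge K_1\ge2(m+n)$, and so $4e^{-K_1}\le1/N$.

**Lemma 1.** *On $\mathcal E_0$, the solution of Problem 3 equals $\mathsf S((f\oplus g-C)/\eta)$ for some $f,g$ with $\|f\|_\infty,\|g\|_\infty\le R$.*

*Proof.* If $P=0$, take all prices equal to $-R$ and use (1). Otherwise, let $I$ and $J$ be the sets of nonzero rows and columns.

On $I\times J$, the matrix $P$ minimizes $\langle C,\cdot\rangle+\eta\Omega$ among nonnegative matrices with its marginals. These affine constraints have a strictly positive feasible point, so Lagrange multipliers $f,g$ exist. Thus $P=\mathsf S((f\oplus g-C)/\eta)$ on $I\times J$.

Normalize so that $\max_{j\in J}g_j=0$. Since $P_{ij}\le1$, (1) gives $f_i+g_j\le C_{ij}\le1$, and so $f_i\le1$. Every row of $I$ and every column of $J$ contains a positive entry. At such an entry, (1) gives $f_i+g_j>-1-\eta B$. Hence $f_i,g_j\ge-R$.

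Give all remaining rows and columns the price $-R$. Their scores are at most $(2-R)/\eta=-B$, so their entries vanish by (1). ∎

**Lemma 2.** *For fixed matrices $T,\Phi$ and $u\ge0$, we have $\mathbb E\,\mathsf S(T)=e^T$. Moreover, each of the following fails with probability at most $e^{-u}$:*
$$\langle\Phi,\mathsf S(T)\rangle\le\langle e^T,e^\Phi-1\rangle+u/s, \tag{2}$$
$$\|\mathsf S(T)\|_0\le2(e-1)s\,|e^T|+u. \tag{3}$$

*Proof.* If $x\ge1$, then $h_\ell(x)=x$ for every level. If $2^{-k}\le x\le2^{1-k}$ with $k\ge1$, then $h_\ell(x)$ equals $1$ for $\ell>k$, equals $2^kx-1$ for $\ell=k$, and vanishes for $\ell<k$. Its mean is $2^{-k}+2^{-k}(2^kx-1)=x$.

For every real $t$, we claim that
$$\mathbb E\,e^{th_\ell(x)}\le\exp(x(e^t-1)).$$
For $x\le1$, this follows from $h_\ell(x)\in[0,1]$ and convexity. For $x\ge1$, it follows from $t\le e^t-1$. Multiply these bounds over the entries and apply Markov's inequality to $\exp(s\langle\Phi,\mathsf S(T)\rangle)$. This gives (2).

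For (3), apply the same argument with $t=1$ to the indicators of $h_\ell(x)>0$. Their means are $\sum_{l:\,2^{-l}<x}2^{-l}\le2x$. ∎

**Lemma 3.** *Let $\min\{K_1,N\}\le s\le N$. With probability at least $1-3e^{-K_1}$, every $T\in\mathcal T$ satisfies*
$$|\mathsf S(T)|+\frac{\|\mathsf S(T)\|_0}s\le A(1+|e^T|),\qquad |e^T|\le A(1+|\mathsf S(T)|). \tag{4}$$

*Proof.* If $s=N$, then (4) always holds, because corresponding entries of $\mathsf S(T)$ and $e^T$ differ by at most $1/s$.

Otherwise $s\ge K_1$. Cover $\mathcal T$ by at most $e^{K_1}$ balls of radius $3$. At each center $T_0$, apply Lemma 2 with $u=2K_1\le2s$, taking all entries of $\Phi$ equal to $1$ or all equal to $-1$. Except with probability $3e^{-K_1}$, all centers satisfy
$$|\mathsf S(T_0+3)|\le(e-1)|e^{T_0+3}|+2,$$
$$\|\mathsf S(T_0+3)\|_0/s\le2(e-1)|e^{T_0+3}|+2,$$
$$|\mathsf S(T_0-3)|\ge(1-e^{-1})|e^{T_0-3}|-2.$$
If $\|T-T_0\|_\infty\le3$, monotonicity gives $\mathsf S(T_0-3)\le\mathsf S(T)\le\mathsf S(T_0+3)$. The matrices $e^{T_0\pm3}$ are within a factor $e^6$ of $e^T$. This proves (4). ∎

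**Proof of Theorem 1.** We work on the event that $\mathcal E_0$ and (4) both hold. Its probability is at least $1-2/N$.

*Sparsity.* By Lemma 1, $P(C)=\mathsf S(T)$ for some $T\in\mathcal T$. Since $|P(C)|\le1$, the second part of (4) gives $|e^T|\le A$. The first part then gives $\|P(C)\|_0\le As$.

*Stability.* Let $\Omega_0$ be a separable function whose gradient has entries $\log(P_{ij}+1/s)$. In each coordinate, the derivative of $\Omega-\Omega_0$ equals $-\ell_{ij}\log2\le-\log2$ below $1/s$. Above $1/s$, it equals $\log\frac p{p+1/s}$, which increases from $-\log2$. Hence $\Omega-\Omega_0$ is convex.

The objective can therefore be written as $\langle C,P\rangle+\eta\Omega_0(P)+G(P)$, where $G$ is convex, includes the constraints, and does not depend on $C$. Put $P=P(C)$ and $P'=P(C')$. Optimality of $P$ gives
$$\langle C+\eta\nabla\Omega_0(P),P'-P\rangle+G(P')-G(P)\ge0 .$$
Adding the corresponding inequality for $P'$, we obtain
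$$\eta\sum_{ij}(P_{ij}-P'_{ij})\log\frac{P_{ij}+1/s}{P'_{ij}+1/s}\le\|C-C'\|_\infty\|P-P'\|_1 .$$

Only the union $E$ of the two supports contributes to the sum. The logarithmic mean is at most the arithmetic mean. Together with Cauchy–Schwarz, this shows that the sum is at least
$$\sum_{(i,j)\in E}\frac{(P_{ij}-P'_{ij})^2}{1/s+(P_{ij}+P'_{ij})/2}\ge\frac{\|P-P'\|_1^2}{\#E/s+1}.$$
By sparsity, $\#E\le As$, and the Lipschitz bound follows.

*Accuracy.* On $\mathcal E_0$, we have $-B\le\omega'_{ij}\le0$ almost everywhere on $[0,1]$. Hence $-B\le\Omega\le0$ on all feasible plans. Comparing $P(C)$ with a minimizer of Problem 2 finishes the proof. ∎

**Proof of Theorem 2.** Put $\rho=\delta^2$, so that $1/N\le K_\rho/s\le\rho$. The set of test matrices
$$\mathcal F=(\mathcal T-\mathcal T)\cup\delta\mathcal C\cup(-\delta\mathcal C)$$
is covered by at most $e^{2K_\rho}+2e^{K_\rho}\le e^{3K_\rho}$ balls of radius $6\rho$.

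For each center $\Phi_0$ of this cover and each center $T_0$ of the $3\rho$-cover of $\mathcal T$, define $T_1=T_0+3\rho\,\mathrm{sign}(\Phi_0)$. Apply (2) to $(T_1,\Phi_0)$ with $u=5K_\rho$. All these inequalities hold, together with $\mathcal E_0$ and (4), with probability at least $1-1/N-4e^{-K_1}\ge1-2/N$.

Let $P=\mathsf S(T)$ be the representation from Lemma 1, and let $Q=e^T$. Then $|P|=1$ and $|Q|\le A$. Given $\Phi\in\mathcal F$, choose centers $T_0$ and $\Phi_0$ for $T$ and $\Phi$. Monotonicity of $\mathsf S$ gives $\langle\Phi_0,P\rangle\le\langle\Phi_0,\mathsf S(T_1)\rangle$. Since $\|T_1-T\|_\infty\le6\rho$,
$$\langle\Phi,P\rangle\le6\rho+e^{12\rho}\langle Q,e^\Phi\rangle-e^{-6\rho}|Q|+5\rho .$$
Consequently,
$$\langle\Phi,P\rangle\le\langle Q,e^\Phi-1\rangle+A\rho\,(1+\langle Q,e^\Phi\rangle). \tag{5}$$

Write $Q^*=e^{T^*}$ with $T^*=(f^*\oplus g^*-C)/\eta$ and $\max_jg^*_j=0$. The entries of $Q^*$ are at most $1$, so $f^*_i\le1$. Raise every price that is below $-R$ to $-R$, and call the resulting score $\tilde T$. Then $\tilde T\in\mathcal T$ and $\tilde T\ge T^*$. Every changed entry of $\tilde T$ is at most $-B$, so
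$$|e^{\tilde T}|\le1+Ne^{-B}\le1+\rho .$$

The matrix $T^*-T$ is a sum of a row term and a column term, and $P$ and $Q^*$ have the same marginals. Applying (5) with $\Phi=\tilde T-T$ therefore gives
$$\langle T^*-T,Q^*\rangle=\langle T^*-T,P\rangle\le\langle\tilde T-T,P\rangle\le1-|Q|+A\rho .$$
This says that $\mathrm{KL}(Q^*|Q)\le A\delta^2$.

The divergence is at least $\sum_{ij}(\sqrt{Q^*_{ij}}-\sqrt{Q_{ij}})^2$. By Cauchy–Schwarz,
$$\|Q-Q^*\|_1^2\le2(1+|Q|)\,\mathrm{KL}(Q^*|Q)\le A\delta^2 .$$

Finally, apply (5) with $\Phi=\pm\delta C'$ for $C'\in\mathcal C$. Since $e^t-1\le t+t^2$ on $[-1,1]$, we get $\delta|\langle C',P-Q\rangle|\le A\delta^2$. Hence $\|P-Q^*\|_{\mathcal C}\le\|P-Q\|_{\mathcal C}+\|Q-Q^*\|_1\le A\delta$. ∎

**Proof of Proposition 1.** Send $C\in\mathcal C$ to the Euclidean projection of $C+F(C)-Q$ onto $\mathcal C$. This map is continuous, so Brouwer's theorem gives a fixed point $C^\circ$. The optimality condition for the projection says that, for all $C\in\mathcal C$,
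$$\langle C,F(C^\circ)-Q\rangle\le\langle C^\circ,F(C^\circ)-Q\rangle .$$
The right side is at most $\varepsilon$, because $\langle C^\circ,Q\rangle\ge\mathrm{OT}(a,b,C^\circ)$. Symmetry of $\mathcal C$ gives the bound on the absolute value. ∎

For Theorem 3 we need one published result. A set $E$ of entries is *$\tau$-shattered* by $\mathcal C$ if there is $r\in\mathbb R^E$ with the following property: for every $\sigma\in\{\pm1\}^E$, some $C^\sigma\in\mathcal C$ satisfies $\sigma_e(C^\sigma_e-r_e)\ge\tau$ for all $e\in E$.

**Lemma 4** (Alon et al. 1997). *Let $\tau\in(0,1/4]$. If no set of more than $v$ entries is $\tau$-shattered by $\mathcal C\subset[-1,1]^N$, then $H(\mathcal C,4\tau)\le A(1+v)\log^2(N/\tau)$.*

**Proof of Theorem 3.** For the upper bound, take $\eta=\varepsilon/B$ and $s=\min\{K_1,N\}$. Fix levels for which Theorem 1 holds, and impose exact marginals. The claim follows because $1+3R/\eta\le10B/\varepsilon\le(B/\varepsilon)^3$.

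For the lower bound, suppose that an $\varepsilon$-solver uses at most $k$ entries. Positive marginals force $k\ge\max\{m,n\}$. For the entropy term, we use only continuity, the cost guarantee and $\|P\|_1\le2$. We may assume that $\varepsilon<1/36$, since otherwise $H(\mathcal C,36\varepsilon)=0$.

Every matrix $Z$ with $\|Z\|_1\le1$ can be written as $\alpha Q_1-\beta Q_2$, where $Q_1,Q_2$ are probability matrices, $\alpha,\beta\ge0$ and $\alpha+\beta\le1$. Apply Proposition 1 to each $Q_i$ with its own marginals. Combining the two outputs gives a matrix $Z'$ with
$$\|Z-Z'\|_{\mathcal C}\le\varepsilon,\qquad\|Z'\|_0\le2k,\qquad\|Z'\|_1\le2 .$$
By the standard volume bound on each possible support, such matrices $Z'$ have an $\varepsilon$-net in $\|\cdot\|_1$ of size at most
$$N^{2k}(1+4/\varepsilon)^{2k}\le M:=(5N/\varepsilon)^{2k}.$$
Hence the unit $\ell_1$ ball is a union of at most $M$ sets of $\|\cdot\|_{\mathcal C}$-diameter at most $4\varepsilon$.

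Now let $E$ be a $9\varepsilon$-shattered set of size $v$. If $Z$ is supported on $E$ and $\sigma$ is its sign pattern, then
$$2\|Z\|_{\mathcal C}\ge\langle C^\sigma-C^{-\sigma},Z\rangle\ge18\varepsilon\|Z\|_1 .$$
Each of our sets therefore meets $\mathbb R^E$ in a set of $\ell_1$ diameter at most $4/9$. Thus $M$ balls of radius $1/2$ cover the unit $\ell_1$ ball of $\mathbb R^E$. Comparing volumes gives $2^v\le M$, that is, $v\le2k\log_2(5N/\varepsilon)$.

Lemma 4 with $\tau=9\varepsilon$ now yields $H(\mathcal C,36\varepsilon)\le Ak\log^3(N/\varepsilon)$. ∎

**Proof of Corollary 1.** Take $\eta=36\varepsilon$. The lower bound of Theorem 3 gives $K_1\le Ak\log^3(N/\varepsilon)$. Apply Theorem 1 with $s=\min\{K_1,N\}$. ∎

**Proof of Corollary 2.** For this class, $\|\cdot\|_{\mathcal C}=\|\cdot\|_1$. Let $Q$ be the uniform plan. By Proposition 1, some output $P$ satisfies $\varepsilon\ge\|P-Q\|_1\ge2(1-\|P\|_0/N)$. ∎

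**Proof of Corollary 3.** *Lower bound.* Let $k=\min\{d,n\}$. Let $y_1,\dots,y_n$ cycle through the standard basis of $\mathbb R^k$, and let each $x_i$ range over the unit ball of $\mathbb R^k$. The resulting costs form a convex symmetric subclass of $\mathcal C_d$.

Apply Proposition 1 to this subclass and the uniform plan. With $\bar y=\frac1n\sum_jy_j$, it gives an output $P$ such that
$$\frac1n\sum_i\|\hat y_i(P)-\bar y\|\le\varepsilon .$$
The probability vector $\bar y$ has entries at most $2/k$, so $\|\bar y\|\le\sqrt{2/k}$. If row $i$ of $P$ has $s_i$ nonzero entries, then $\hat y_i(P)$ is a probability vector with at most $s_i$ nonzero entries. Its norm is therefore at least $s_i^{-1/2}$. By Jensen's inequality,
$$\sqrt{n/\|P\|_0}\le\frac1n\sum_is_i^{-1/2}\le\varepsilon+\sqrt{2/k}.$$
The lower bound follows from $(1+\sqrt2)^2<6$.

*The bound for Problem 3.* Let $\tau\in(0,1]$. Moving each point to a $\tau/2$-net of the unit ball shows that
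$$H(\mathcal C_d,\tau)\le2nd\log(1+4/\tau).$$
The Johnson–Lindenstrauss lemma maps the $2n$ points and the origin linearly into dimension $d'\le A\tau^{-2}B$, multiplying each squared distance by a factor in $[1-\tau/8,1]$. The images remain in the unit ball, and inner products change by at most $\tau/2$. Hence $H(\mathcal C_d,\tau)\le H(\mathcal C_{d'},\tau/2)$. Insert these two bounds into Theorem 3 with $\tau=\varepsilon/B$. This also shows that an $\varepsilon$-solver exists, so $\mathrm{Sp}(\mathcal C_d,\varepsilon)\le n^2$.

*The bound $2n(d+1)$.* Put $p=2n(d+1)$, and assume that $p<n^2$. For each set $E$ of $p+1$ entries, define
$$V_E=\{(f\oplus g-C)|_E:\ f,g\in\mathbb R^n,\ C\in\mathcal C_d\}.$$
This set is closed, because it is the sum of a subspace and a compact set. It has measure zero in $\mathbb R^E$, because it lies in a polynomial image of $\mathbb R^p$.

Choose $\xi\in[0,\varepsilon/2]^{n\times n}$ with $\xi|_E\notin V_E$ for every $E$. Then choose $\lambda\in(0,\varepsilon]$ smaller than each of the finitely many $\|\cdot\|_\infty$ distances from $\xi|_E$ to $V_E$. Let $P$ minimize
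$$\langle C+\xi,P\rangle+\frac\lambda2\sum_{ij}P_{ij}^2\qquad\text{over }\Pi(a,b).$$
This plan is $\varepsilon$-optimal. It is the Euclidean projection of $-(C+\xi)/\lambda$ onto $\Pi(a,b)$, so it is continuous in $C$.

On the support of $P$, the optimality conditions give $\xi_{ij}+\lambda P_{ij}=f_i+g_j-C_{ij}$ for some $f,g$. If the support contained a set $E$ of $p+1$ entries, then $\xi|_E$ would be within $\lambda$ of $V_E$. This contradicts the choice of $\lambda$, so $\|P\|_0\le p$. ∎

### 4.2 Algorithmic Details

**Proof of Theorem 4.** Let $\Omega^*(T)=\max_{P\ge0}\{\langle T,P\rangle-\Omega(P)\}$, so that $\nabla\Omega^*=\mathsf S$. The dual objective
$$D(f,g)=\langle f,a\rangle+\langle g,b\rangle-\eta\,\Omega^*\big((f\oplus g-C)/\eta\big)$$
is concave, with gradient $(a-P\mathbf 1,\ b-P^T\mathbf 1)$. Each update maximizes $D$ over one block. Lemma 1 provides a global maximizer $(f^\circ,g^\circ)$ with $\|f^\circ\|_\infty,\|g^\circ\|_\infty\le R$.

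*The iterates are sparse.* We claim that $\|f-f^\circ\|_\infty\le R$ and $\|g-g^\circ\|_\infty\le R$ throughout. This is true at the start. Suppose that it holds before a row update. By monotonicity, row $i$ sums to at most $a_i$ at price $f_i^\circ-R$, and to at least $a_i$ at price $f_i^\circ+R$. The prices that give row sum $a_i$ therefore form a closed interval that meets $[f_i^\circ-R,f_i^\circ+R]$. The one nearest to the current price lies in this range. Column updates are symmetric, which proves the claim.

Every iterate thus has its score $T$ in $\mathcal T$ and has total mass $1$. By (4), $|e^T|\le A$ and $\|P\|_0\le As$.

*Each update makes progress.* Let $e_k\le2$ be the marginal error of iterate $k$, and let $G_k$ be its dual gap $D(f^\circ,g^\circ)-D(f,g)$. By symmetry, suppose that its column sums are exact.

Put $\sigma=\mathrm{sign}(a-P\mathbf 1)$, and let $P_t$ be the plan at prices $(f+t\eta\sigma,g)$ for $t\in[0,1]$. The corresponding scores lie in $\mathcal T$ and are within $1$ of $T$. Hence (4) gives $|P_t|+\|P_t\|_0/s\le A_1$ for an absolute constant $A_1\ge2$.

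Almost everywhere, the derivative of an entry of $\mathsf S$ with respect to its score is at most $p+1/s$ where the entry equals $p>0$, and is zero where the entry vanishes. It follows that $\|P_t-P_0\|_1\le A_1t$. Therefore
$$\frac d{dt}D(f+t\eta\sigma,g)=\eta\langle\sigma,a-P_t\mathbf 1\rangle\ge\eta(e_k-A_1t).$$
The exact update does at least as well as the step $t=e_k/A_1\le1$, so
$$G_k-G_{k+1}\ge\frac{\eta e_k^2}{2A_1}. \tag{6}$$

*The rate.* Concavity and the claim give $G_k\le Re_k$. While the gaps are positive, (6) therefore implies
$$\frac1{G_{k+1}}\ge\frac1{G_k}+\frac\eta{2A_1R^2}.$$
Hence $G_{k+1}\le2A_1R^2/(\eta k)$. Summing (6) over iterates $k+1,\dots,2k$ shows that one of them has marginal error at most $2A_1R/(\eta k)$. ∎
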